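\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\def\rbb{\mathbb{R}}
\def\one{\mathbf{1}}
\def\ii{\mathbf{i}}
\def\Err{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Sharp Logarithmic Limits on Spatial Averaging in a Direct Coupled Coherent Quantum Observer Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper asks whether averaging over the elements of Petersen's direct coupled quantum observer chain can take the place of averaging over time. Let the plant be coupled to the chain with strength $\mu_1$, and let it start independently of the chain in a fixed state of finite positive variance. We show that the least mean square error over $[0,T]$, in units of the vacuum variance, is asymptotic to $\pi/(\sqrt2\ln(\mu_1T))$ as $\mu_1T\to\infty$. The optimization is over the length of the chain, its other couplings, its initial state and all constant output weights. We also find the sharp long run error of sufficiently long chains whose oscillator frequencies lie in a prescribed range. The lower bounds extend to every connected network with the same frequency rule, where they are governed by the maximum number of leaves in a spanning tree.
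\end{abstract}

\section{Introduction}
A common reason for distributing an estimator over many agents is that their errors may cancel when the estimates are pooled. In classical networks, the suppression of fluctuations is known to be limited by the interconnection structure; e.g., see \cite{BJMP}. Consensus has also been studied for networks of quantum systems; e.g., see \cite{MST}. In such networks, fluctuations are present even without external disturbances.

Our starting point is the paper \cite{P15}, which extends the direct coupling observer of \cite{P14} to a chain of quantum harmonic oscillators. The frequency of each oscillator is set equal to the sum of the adjacent coupling strengths. The time average over $[0,T]$ of each output then converges to the plant output, with mean square error $O(T^{-2})$ for a fixed chain. The same frequency rule is used on general graphs in \cite{P15b}, and an implementation of a distributed observer is considered in \cite{PH}. Necessary conditions for mean square optimality of direct coupling observers with penalized back-action are derived in \cite{VP}, without a network constraint. The paper \cite{P15} suggests several choices of the couplings, and it plots the \emph{spatial} average of the outputs in its example, but it proves no separate result about this average.

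In this paper, we determine how accurate the spatial average can be. Independent errors would give a mean square error of order $1/N$ for $N$ elements. For a chain, we obtain the following instead.
\begin{itemize}
\item Suppose that the plant starts independently of the observer in a fixed state of finite positive variance, and that its coupling strength is $\mu_1$. The optimal error over $[0,T]$ is asymptotic to $\pi/(\sqrt2\ln(\mu_1T))$ as $\mu_1T\to\infty$, even when $N$ is unrestricted.
\item Suppose instead that the oscillator frequencies differ by a factor of at most $\kappa$. For the same plant, the optimal long run error is asymptotic to $\pi/(\sqrt2\ln\kappa)$ when $\kappa\to\infty$ and $\ln\kappa=o(N)$. Optimal weights summing to one replace $\ln\kappa$ by $\ln(N\kappa)$.
\end{itemize}
The lower bounds allow squeezed, entangled and non-Gaussian observer states. They are attained asymptotically by geometrically decreasing couplings, with the observer in its ground state. On a general graph, the leading terms of the lower bounds are divided by the maximum leaf number $\ell$. Conversely, every connected graph admits a weighted average with long run error $O(1/\ell)$ and a frequency ratio polynomial in $N$.

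Logarithmic zero point fluctuations are familiar for homogeneous one dimensional systems \cite{PS} and Ohmic baths \cite{Leg}, and their relation to an impedance goes back to \cite{CW}. The main new step here is an inequality showing that the frequency rule of \cite{P15,P15b} caps the impedance at $\ell/\sqrt2$ on the positive real axis, however irregular the couplings are. To treat arbitrary states, we use the quantum inequality argument of Fewster and Eveson \cite{FE}; see \cite{Mar} for an application of such inequalities to squeezed light.

\section{Quantum Systems}
We use closed linear quantum systems with the conventions of \cite{P15,JNP}. Each oscillator has position and momentum operators with $[q,p]=2\ii$, so that the vacuum variance is one. Expectation in the initial state is written $\langle\cdot\rangle$. All initial states are assumed to have finite second moments.

Let $\mathcal G$ be a connected simple graph with nodes $0,1,\ldots,N$, where $N\geq1$, and edge set $E$. Node $0$ is the plant. Its Hamiltonian is zero and its output is $z_p=q_0$. The other nodes are the observer elements, with outputs $z_{oi}=q_i$. Each edge has a coupling strength $\mu_{ij}=\mu_{ji}>0$, and $\mu_{ij}=0$ for all other pairs. The total Hamiltonian is
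\begin{equation}\label{ham}
\mathcal H=\frac12\sum_{i=1}^N\omega_i(q_i^2+p_i^2)-\sum_{\{i,j\}\in E}\mu_{ij}q_iq_j,
\end{equation}
where the frequencies obey the rule
\begin{equation}\label{rule}
\omega_i=\sum_{j=0}^N\mu_{ij},\qquad i=1,\ldots,N.
\end{equation}
The \emph{chain} has edges $\{i-1,i\}$ with strengths $\mu_i$. This is the observer of \cite{P15} for $C_p=[1~~0]$. Any other nonzero $C_p$ reduces to this case by a rotation of each phase plane, with $\mu_i$ equal to the parameter $\tilde\mu_i$ of \cite{P15} and variances measured in units of $\|C_p\|^2$.

Let $M=\diag(\omega_1^{-1},\ldots,\omega_N^{-1})$. Let $L$ be the $N\times N$ matrix with diagonal entries $\omega_i$ and off-diagonal entries $-\mu_{ij}$. It is positive definite, being the grounded Laplacian of a connected graph. The operator $z_p$ is constant in time, and the vectors of observer variables satisfy
\begin{equation}\label{dyn}
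\dot q=2M^{-1}p,\qquad \dot p=-2L(q-\one z_p),
\end{equation}
where $\one$ is the vector of ones. We write
\[
\gamma=\one^TL\one=\sum_i\mu_{0i},\qquad m=\one^TM\one .
\]
The \emph{frequency ratio} is $\max_i\omega_i/\min_i\omega_i$. The \emph{maximum leaf number} $\ell$ is the largest number of leaves, not counting node $0$, in a spanning tree of $\mathcal G$. For the chain, $\gamma=\mu_1$ and $\ell=1$.

\section{Spatially Averaged Distributed Coherent Quantum Observers}
\begin{definition}
For a constant weight vector $w\in\rbb^N$, the \emph{mean square error} over $[0,T]$ is
\[
\Err_T=\frac1T\int_0^T\big\langle(w^Tq(t)-z_p)^2\big\rangle\,dt .
\]
The \emph{long run error} is $\Err_\infty=\lim_{T\to\infty}\Err_T$. The \emph{plain average} corresponds to $w=\one/N$.
\end{definition}

The plain average is the quantity $z_{os}$ of \cite{P15}. The limit exists because the integrand is a finite sum of sinusoids. Since the error is squared before it is integrated, errors at different times cannot cancel.

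We now pass to normal modes. Choose real vectors $\psi_k$ and numbers $\nu_k>0$, $k=1,\ldots,N$, such that
\[
L\psi_k=\nu_k^2M\psi_k,\qquad \psi_j^TM\psi_k=\delta_{jk}/\nu_k .
\]
Define $b,g\in\rbb^N$ by $b_k=\nu_k\psi_k^TM\one$ and $g_k=w^T\psi_k$. Then $\one=\sum_kb_k\psi_k$, and hence
\begin{equation}\label{mom}
g^Tb=w^T\one,\quad \sum_k\frac{b_k^2}{\nu_k}=m,\quad \sum_kb_k^2\nu_k=\gamma .
\end{equation}
The operators $a_k=\frac12(\nu_k\psi_k^TMq(0)+\ii\psi_k^Tp(0))$ commute with $z_p$ and with each other, and $[a_j,a_k^*]=\delta_{jk}$. Solving (\ref{dyn}) gives
\begin{equation}\label{sol}
w^Tq(t)=\xi(t)+h(t)z_p,
\end{equation}
where
\begin{align*}
\xi(t)&=\sum_kg_k\big(a_ke^{-2\ii\nu_kt}+a_k^*e^{2\ii\nu_kt}\big),\\
h(t)&=\sum_kb_kg_k(1-\cos2\nu_kt).
\end{align*}

The \emph{ground state} of the observer is the state annihilated by all the $a_k$. If the observer starts in this state and $w^T\one=1$, then
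\begin{equation}\label{ground}
\Err_T=\|g\|^2+\langle z_p^2\rangle\,\mathcal B_T,
\end{equation}
where
\[
\mathcal B_T=\frac1T\int_0^Tc(t)^2dt,\qquad c(t)=\sum_kb_kg_k\cos2\nu_kt .
\]
The first term in (\ref{ground}) is quantum noise. The second comes from the oscillations which the plant excites in the observer.

For $s>0$, the matrix $L+s^2M$ is positive definite and has nonpositive off-diagonal entries. Its inverse therefore has nonnegative entries, and so does the vector
\begin{equation}\label{us}
u(s)=(L+s^2M)^{-1}L\one=\sum_k\frac{b_k\nu_k^2}{s^2+\nu_k^2}\,\psi_k .
\end{equation}
We define the \emph{impedance} of the observer by
\begin{equation}\label{Z}
Z(s)=s\,\one^TMu(s)=\sum_kb_k^2\frac{s\nu_k}{s^2+\nu_k^2}.
\end{equation}
It follows from (\ref{mom}) that
\begin{equation}\label{tails}
Z(s)\leq\min\{ms,\gamma/s\}.
\end{equation}

We will also use
\begin{align*}
\Gamma&=\frac2\pi\int_0^\infty(L+s^2M)^{-1}ds=\sum_k\psi_k\psi_k^T,\\
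y&=\frac2\pi\int_0^\infty Mu(s)\,ds=\sum_kb_k\nu_kM\psi_k .
\end{align*}
Both have nonnegative entries, and
\[
\|g\|^2=w^T\Gamma w,\qquad\Gamma y=\one,\qquad\one^Ty=\|b\|^2 .
\]
Since $(P^{-1})_{ii}\geq1/P_{ii}$ for a positive definite matrix $P$, we have $\Gamma_{ii}\geq\frac2\pi\int_0^\infty(\omega_i+s^2/\omega_i)^{-1}ds=1$. Hence $y_i\leq1$ for each $i$, and
\begin{equation}\label{bN}
\|b\|^2\leq N .
\end{equation}

\section{Bounding the Error of a Spatial Average}
We first bound the impedance uniformly in the couplings. The proof interprets $u(s)$ as a potential in a resistor network; e.g., see \cite{DS}. From now on, we write
\[
\zeta=\ell/\sqrt2 .
\]

\begin{lemma}\label{L1}
For every choice of couplings and every $s>0$, we have $Z(s)\leq\zeta$.
\end{lemma}

\begin{proof}
Write $u=u(s)$ and $Z=Z(s)>0$, and set $u_0=1$. Equation (\ref{us}) states that
\begin{equation}\label{node}
\sum_{j=0}^N\mu_{ij}(u_j-u_i)=\frac{s^2u_i}{\omega_i},\qquad i=1,\ldots,N.
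\end{equation}
Summing over $i$ gives
\begin{equation}\label{input}
\sum_i\mu_{0i}(1-u_i)=sZ .
\end{equation}
Multiplying (\ref{node}) by $u_i$, summing and using (\ref{input}) gives
\begin{equation}\label{energy}
\sum_{\{i,j\}\in E}\mu_{ij}(u_i-u_j)^2+\sum_{i=1}^N\frac{s^2u_i^2}{\omega_i}=sZ .
\end{equation}
Define $\rho_0=0$ and
\[
f_{ji}=\frac{\mu_{ij}(u_j-u_i)}{sZ},\qquad
\rho_i=\frac{su_i}{\omega_iZ}\quad(i\geq1).
\]
Then $\rho_i\geq0$, $\sum_i\rho_i=1$, and $\sum_jf_{ji}=\rho_i$ for $i\geq1$. The rule (\ref{rule}) implies $\sum_{i\geq1}\omega_i\rho_i^2=\sum_E\mu_{ij}(\rho_i^2+\rho_j^2)$. Thus, (\ref{energy}) becomes
\begin{align}
\frac1Z&=\sum_{\{i,j\}\in E}\Big(\frac{s}{\mu_{ij}}f_{ji}^2+\frac{\mu_{ij}}{s}(\rho_i^2+\rho_j^2)\Big)\nonumber\\
&\geq\sqrt2\sum_{\{i,j\}\in E}|f_{ji}|(\rho_i+\rho_j).\label{amgm}
\end{align}
Here we used the arithmetic-geometric mean inequality and $2(\rho_i^2+\rho_j^2)\geq(\rho_i+\rho_j)^2$.

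Give the edge $\{i,j\}$ the length $\rho_i+\rho_j$, and let $d_i$ be the distance from node $0$ to node $i$. The last sum in (\ref{amgm}) is at least
\[
\sum_{\{i,j\}\in E}f_{ji}(d_i-d_j)=\sum_i\rho_id_i .
\]
Take a shortest path spanning tree rooted at $0$. List its root-to-leaf paths, and remove from each one the root and all nodes on earlier paths. This partitions $\{1,\ldots,N\}$ into at most $\ell$ paths, each directed away from the root. If $i_1,\ldots,i_n$ is one of them, then
\[
d_{i_k}\geq2(\rho_{i_1}+\cdots+\rho_{i_{k-1}})+\rho_{i_k},
\]
and so $\sum_k\rho_{i_k}d_{i_k}\geq(\sum_k\rho_{i_k})^2$. The totals $\sum_k\rho_{i_k}$ of the different paths add up to one. Therefore $\sum_i\rho_id_i\geq1/\ell$ by the Cauchy-Schwarz inequality, and (\ref{amgm}) gives $1/Z\geq\sqrt2/\ell$.
\end{proof}

Squeezing can make the noise arbitrarily small at one instant. The next lemma, which is the argument of \cite{FE} applied to our system, limits its effect over an interval. Let
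\[
\Phi(x)=\frac1\pi\int_{-x}^{x}\frac{1-\cos\vartheta}{\vartheta^2}\,d\vartheta .
\]
This function is positive for $x>0$. It satisfies $\Phi(x)\sim x/\pi$ as $x\to0$ and $\Phi(x)=1+O(1/x)$ as $x\to\infty$.

\begin{lemma}\label{L2}
Let $\varphi$ be a continuous real function and put $x_k=2\nu_kT$. In every initial state of the plant and observer,
\[
\frac1T\int_0^T\Var\big(\xi(t)+\varphi(t)z_p\big)dt\geq\sum_kg_k^2\,\Phi(x_k).
\]
\end{lemma}

\begin{proof}
Let $X(t)$ be $\xi(t)+\varphi(t)z_p$ minus its expectation, and let
\[
B(\vartheta)=\frac1T\int_0^TX(t)e^{\ii\vartheta t/T}dt .
\]
These operators lie in a finite dimensional space, on which $\langle X^*Y\rangle$ is a positive semidefinite form. Since $B(-\vartheta)=B(\vartheta)^*$, Plancherel's theorem gives
\begin{align*}
\frac1T\int_0^T\langle X(t)^2\rangle dt
&=\frac1{2\pi}\int_0^\infty\langle B^*B+BB^*\rangle\,d\vartheta\\
&\geq\frac1{2\pi}\int_0^\infty\langle[B,B^*]\rangle\,d\vartheta .
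\end{align*}
The commutator is the scalar
\[
\sum_kg_k^2\big(\chi(\vartheta-x_k)-\chi(\vartheta+x_k)\big),
\]
where $\chi(\vartheta)=2(1-\cos\vartheta)/\vartheta^2$. Integration over $\vartheta>0$ gives the result.
\end{proof}

We now combine the two lemmas. Suppose that the initial state is a product of a plant state and an observer state, and that $V=\Var z_p>0$. By (\ref{sol}), the variance of the error at time $t$ is $\Var\xi(t)+V(1-h(t))^2$. Lemma \ref{L2} and Jensen's inequality give
\[
\Err_T\geq\sum_kg_k^2\Phi(x_k)+V(1-\bar h)^2,
\]
where
\[
\bar h=\frac1T\int_0^Th(t)dt=\sum_kb_kg_k\Big(1-\frac{\sin x_k}{x_k}\Big).
\]
Applying the Cauchy-Schwarz inequality to $1=(1-\bar h)+\bar h$, we obtain
\begin{equation}\label{cs}
1\leq\Err_T\Big(\frac1V+\sum_kb_k^2F(x_k)\Big),
\end{equation}
where $F(x)=(1-x^{-1}\sin x)^2/\Phi(x)$. The function $F$ is continuous on $(0,\infty)$, is $O(x^3)$ at zero, and is $1+O(1/x)$ at infinity. Hence, there is an absolute constant $C_1$ such that
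\begin{equation}\label{major}
F(x)\leq\frac2\pi\arctan x+\frac{C_1x}{1+x^2}\qquad(x>0).
\end{equation}
With $a=1/(2T)$, it follows from (\ref{Z}) that
\[
\sum_kb_k^2F(x_k)\leq\frac2\pi\int_a^\infty Z(s)\frac{ds}s+C_1Z(a).
\]
We use Lemma \ref{L1} for $s\leq a+\gamma/2$ and (\ref{tails}) for larger $s$. The integral is then at most $\zeta\ln(1+\gamma T)+2$. Substitution into (\ref{cs}) proves our first theorem.

\begin{theorem}\label{T1}
There is an absolute constant $C$ with the following property. Consider any network (\ref{ham}), (\ref{rule}) whose initial state is a product of a plant state with $V=\Var z_p>0$ and an arbitrary observer state. Then for all $w\in\rbb^N$ and $T>0$,
\[
\Err_T\geq\Big(\frac1V+\frac{\sqrt2\,\ell}{\pi}\ln(1+\gamma T)+C\ell\Big)^{-1}.
\]
\end{theorem}

\begin{remark}
For an observer which starts in its ground state, the logarithm is not caused by the restriction to linear outputs. Given $z_p=z$, the observer at time $t$ is in a coherent state with amplitudes $zb_k(1-e^{-2\ii\nu_kt})/2$. Its quantum Fisher information about $z$ is $4\sum_kb_k^2\sin^2\nu_kt$. The function $\sin^2(x/2)$ also satisfies a bound of the form (\ref{major}), so this information is $O(\ell\ln(2+\gamma t))$.
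\end{remark}

We next consider the long run error. Here the plant and observer may be initially correlated. Lemma \ref{L2} with $\varphi=h-1$ and $T\to\infty$ gives
\begin{equation}\label{floor}
\Err_\infty\geq\|g\|^2 .
\end{equation}
Suppose that the weights and a number $K$ satisfy
\begin{equation}\label{K}
w^T\one=1,\qquad m\,w_i\omega_i\leq K\quad(i=1,\ldots,N).
\end{equation}
Dividing by $\omega_i$ and summing shows that $K\geq1$. For $r\geq1$, define
\begin{equation}\label{beta}
s_0=\frac\zeta m,\qquad\sigma=rKs_0,\qquad\beta_k=\frac{\sigma^2b_k}{\sigma^2+\nu_k^2}.
\end{equation}
Since $u(\sigma)$ has nonnegative entries, (\ref{K}) and Lemma \ref{L1} imply
\begin{equation}\label{gbeta}
g^T\beta=1-w^Tu(\sigma)\geq1-\frac{KZ(\sigma)}{m\sigma}\geq1-\frac1r .
\end{equation}
To bound $\|\beta\|$, we use the inequality
\[
\frac{x^2}{1+x^2}\leq\frac2\pi\Big(\arctan x+\frac x{1+x^2}\Big)\qquad(x\geq0).
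\]
It holds because the right side minus the left side vanishes at $0$ and $\infty$ and has derivative $2(2/\pi-x)/(1+x^2)^2$. Take $x=\sigma/\nu_k$, note that $\beta_k^2\leq b_k^2x^2/(1+x^2)$, and sum over $k$. Using (\ref{tails}) on $(0,s_0)$, we find
\begin{align}
\|\beta\|^2&\leq\frac2\pi\Big(\int_0^\sigma Z(s)\frac{ds}s+Z(\sigma)\Big)\nonumber\\
&\leq\frac2\pi\big(\zeta(2+\ln(rK))-\Delta\big),\label{bnorm}
\end{align}
where
\[
\Delta=\int_{s_0}^\sigma(\zeta-Z(s))\frac{ds}s\geq0 .
\]
Inequalities (\ref{gbeta}) and (\ref{bnorm}) bound $\|g\|^2\geq(g^T\beta)^2/\|\beta\|^2$ from below.

If we assume only that $w^T\one=1$, then $\|g\|^2\geq\|b\|^{-2}$ by (\ref{mom}). Let the frequency ratio be at most $\kappa$. The plant has at most $\ell$ neighbours, since the edges at node $0$ can be extended to a spanning tree. Thus $\gamma\leq\ell\max_i\omega_i$, and $s_1=2N\kappa s_0$ satisfies $\gamma/s_1\leq1/\sqrt2\leq\zeta$. Using Lemma \ref{L1} on $[s_0,s_1]$ and (\ref{tails}) elsewhere gives
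\[
\|b\|^2=\frac2\pi\int_0^\infty Z(s)\frac{ds}s\leq\frac{2\zeta}\pi\big(3+\ln(N\kappa)\big).
\]
Together with (\ref{bN}) and (\ref{floor}), these estimates prove the following result.

\begin{theorem}\label{T2}
Consider any network (\ref{ham}), (\ref{rule}) with frequency ratio at most $\kappa$, in any initial state.

(a) If (\ref{K}) holds, then for every $r\geq1$,
\[
\Err_\infty\geq\frac{\pi}{\sqrt2\,\ell}\cdot\frac{(1-1/r)^2}{2+\ln(rK)} .
\]
For the plain average we may take $K=\kappa$, whatever the value of $N$.

(b) For all real weights with $w^T\one=1$,
\[
\Err_\infty\geq\max\Big\{\frac1N,\ \frac{\pi}{\sqrt2\,\ell\,(3+\ln(N\kappa))}\Big\}.
\]
\end{theorem}

\section{Constructing an Asymptotically Optimal Distributed Coherent Quantum Observer}
We now construct chains which attain these bounds asymptotically. In each construction, the observer starts in its ground state, so that (\ref{ground}) applies. We estimate the two terms of (\ref{ground}) in turn.

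\begin{lemma}\label{L3}
Consider a chain with $\mu_1\geq\cdots\geq\mu_N$, and let $n_i=\sum_{j=1}^i\mu_i/\mu_j$. Then for all $w\in\rbb^N$,
\[
\|g\|^2\leq\frac\pi{\sqrt2}\sum_{i=1}^N(1+n_i)w_i^2 .
\]
\end{lemma}

\begin{proof}
The elements $j,\ldots,N$ form a chain satisfying (\ref{rule}), with node $j-1$ in the role of the plant. By linearity of (\ref{node}), the restriction of $u(s)$ to these elements is $u_{j-1}(s)$ times the vector (\ref{us}) of the shorter chain. Applying (\ref{input}) and Lemma \ref{L1} to that chain gives
\[
\mu_j(u_{j-1}-u_j)\leq su_{j-1}/\sqrt2 .
\]
Fix $i$ and suppose that $x=s/(\sqrt2\mu_i)\leq1$. Since $\mu_i/\mu_j\leq1$ for $j\leq i$, Bernoulli's inequality yields
\[
u_i(s)\geq\prod_{j=1}^i\Big(1-\frac{\mu_i}{\mu_j}x\Big)\geq(1-x)^{n_i}.
\]
Also $\omega_i\leq2\mu_i$, and therefore
\[
y_i\geq\frac{\sqrt2}\pi\int_0^1(1-x)^{n_i}dx=\frac{\sqrt2}{\pi(1+n_i)} .
\]
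Finally, we apply the Schur test. Since $\Gamma_{ij}\geq0$ and $\Gamma y=\one$,
\[
w^T\Gamma w\leq\sum_{i,j}\frac{\Gamma_{ij}}2\Big(w_i^2\frac{y_j}{y_i}+w_j^2\frac{y_i}{y_j}\Big)=\sum_i\frac{w_i^2}{y_i}.
\]
The last two estimates give the stated bound.
\end{proof}

The next lemma shows that if the noise term is nearly optimal, then the oscillation term is automatically negligible. We write $\nu_{\min}=\min_k\nu_k$.

\begin{lemma}\label{L4}
Consider a sequence of chains, weights, numbers $K$ satisfying (\ref{K}), and horizons $T\in(0,\infty]$. Suppose that $K\to\infty$, $T\nu_{\min}\to\infty$ and
\[
\|g\|^2\leq(1+o(1))\frac{\pi}{\sqrt2\ln K}.
\]
Then $\mathcal B_T=o(1/\ln K)$.
\end{lemma}

\begin{proof}
Here $\zeta=1/\sqrt2$. Let $W_k$ be the sum of $b_j^2$ over all $j$ with $|\nu_j-\nu_k|\leq1/T$. For finite $T$, the weight $(\sin(t/T)/(t/T))^2$ is at least $\sin^21$ on $[-T,T]$. Integrating $|\sum_kb_kg_ke^{2\ii\nu_kt}|^2$ against this weight over $\rbb$ gives
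\[
\mathcal B_T\leq\frac{\pi}{2\sin^21}\sum_{j,k}b_jg_jb_kg_k\big(1-T|\nu_j-\nu_k|\big)_+ .
\]
Since $2|b_jg_jb_kg_k|\leq g_k^2b_j^2+g_j^2b_k^2$, we obtain
\begin{equation}\label{BW}
\mathcal B_T\leq3\sum_kg_k^2W_k .
\end{equation}
This also holds for $T=\infty$, by taking the limit. Moreover, $Z(a)\leq\zeta$ implies that for every $a>0$,
\begin{equation}\label{window}
\sum_{a/e\leq\nu_j\leq ea}b_j^2\leq\zeta(e+e^{-1})\leq3 .
\end{equation}
In particular, $W_k\leq3$ whenever $T\nu_{\min}\geq2$.

We claim that for each $\delta>0$ there is an $\eta>0$ such that, for every chain, every $a>0$ and every $\nu\in[a,ea]$,
\begin{equation}\label{claim}
\sum_{|\nu_j-\nu|\leq\eta a}b_j^2\geq\delta\ \Longrightarrow\ \int_a^{ea}(\zeta-Z(s))\frac{ds}s\geq\eta .
\end{equation}
Scaling all the couplings scales the $\nu_j$ and leaves the $b_j$ unchanged, so we may take $a=1$. Suppose that there are counterexamples with $\eta\to0$. Their impedances are holomorphic for $\operatorname{Re}s>0$. There $|s^2+\nu_j^2|\geq(|s|^2+\nu_j^2)\cos(\arg s)$, so Lemma \ref{L1} gives $|Z(s)|\leq\zeta/\cos(\arg s)$. By Montel's theorem, a subsequence converges locally uniformly. The integrals in (\ref{claim}) have nonnegative integrands and tend to zero. Hence the limit equals $\zeta$ on $[1,e]$, and therefore on the whole half plane. On the other hand,
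\[
Z(s)=\sum_j\frac{b_j^2\nu_j}2\Big(\frac1{s-\ii\nu_j}+\frac1{s+\ii\nu_j}\Big),
\]
and each fraction has positive real part. With $x=\delta/2$, this gives
\[
\operatorname{Re}Z(x+\ii\nu)\geq\frac{\delta(1-\eta)x}{2(x^2+\eta^2)}\to1>\zeta .
\]
The points $x+\ii\nu$ stay in a compact subset of the half plane, so this is a contradiction. Thus (\ref{claim}) holds.

Now return to the given sequence. In (\ref{beta}), choose $r\in[\ln K,e\ln K]$ so that $\Lambda=\ln(rK)$ is an integer. Then $\Lambda\sim\ln K$, and (\ref{gbeta}), (\ref{bnorm}) and the hypothesis give
\begin{align*}
1-o(1)&\leq(g^T\beta)^2\leq\|g\|^2\|\beta\|^2\\
&\leq(1+o(1))\Big(1+\frac2\Lambda-\frac\Delta{\zeta\Lambda}\Big).
\end{align*}
Consequently $\Delta=o(\Lambda)$, $\|\beta\|^2\sim2\zeta\Lambda/\pi$ and, since $g^T\beta>0$,
\begin{equation}\label{align}
\Big\|\frac g{\|g\|}-\frac\beta{\|\beta\|}\Big\|\to0 .
\end{equation}

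Fix $\delta>0$, take $\eta$ from (\ref{claim}), and let $S=\{k:W_k\geq\delta\}$. Divide $[s_0,\sigma]$ into $\Lambda$ intervals of the form $[a,ea]$. Eventually $1/T\leq\eta\nu_{\min}/e$. Then by (\ref{claim}), each interval which contains some $\nu_k$ with $k\in S$ contributes at least $\eta$ to $\Delta$. By (\ref{window}), the modes in these intervals contribute at most $3\Delta/\eta$ to $\|\beta\|^2$. The modes with $\nu_k<s_0$ contribute at most $s_0m=\zeta$, by (\ref{mom}). Those with $\nu_k>\sigma$ contribute at most $Z(\sigma)\leq\zeta$. Hence
\[
\sum_{k\in S}\beta_k^2\leq3\Delta/\eta+2\zeta=o(\|\beta\|^2),
\]
and (\ref{align}) gives $\sum_{k\in S}g_k^2=o(\|g\|^2)$. It follows from (\ref{BW}) that $\mathcal B_T\leq(3\delta+o(1))\|g\|^2$. Since $\delta$ was arbitrary, the lemma follows.
\end{proof}

We apply these lemmas to the \emph{geometric chain}
\begin{equation}\label{geo}
\mu_i=\mu_1e^{-\lambda(i-1)/N},\qquad i=1,\ldots,N,
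\end{equation}
where $\lambda>0$. Its frequency ratio is at most $2e^\lambda$. Also $n_i\leq(1-e^{-\lambda/N})^{-1}\leq1+N/\lambda$. For the plain average, Lemma \ref{L3} therefore gives
\begin{equation}\label{geonoise}
\|g\|^2\leq\frac\pi{\sqrt2}\Big(\frac1\lambda+\frac2N\Big),
\end{equation}
and (\ref{K}) holds with $K=2e^\lambda$. Furthermore,
\[
\nu_{\min}^{-2}\leq\operatorname{tr}(L^{-1}M)=\sum_{i=1}^N\frac1{\omega_i}\sum_{j=1}^i\frac1{\mu_j}\leq\frac{N^2}{\mu_N^2},
\]
so that $\nu_{\min}\geq\mu_1e^{-\lambda}/N$.

First, let $\tau=\ln(\mu_1T)\to\infty$, and choose
\begin{equation}\label{choice}
N=\lceil\tau^2\rceil,\qquad\lambda=\tau-3\ln\tau .
\end{equation}
Then $T\nu_{\min}\geq\tau^3/N\to\infty$. By (\ref{ground}), (\ref{geonoise}) and Lemma \ref{L4}, the plain average has $\Err_T\leq(1+o(1))\pi/(\sqrt2\,\tau)$. This matches Theorem \ref{T1}.

Next, let a bound $\kappa>2$ on the frequency ratio be given, and choose $\lambda=\ln(\kappa/2)$. If $\kappa\to\infty$ and $\ln\kappa=o(N)$, the same argument with $T=\infty$ gives $\Err_\infty\leq(1+o(1))\pi/(\sqrt2\ln\kappa)$. This matches Theorem \ref{T2}(a) with $r=\ln\kappa$. For arbitrary $N$ and $\kappa\geq4$, we have $\mathcal B_\infty\leq9\|g\|^2$ by (\ref{BW}) and (\ref{window}). Then (\ref{geonoise}) gives $\Err_\infty=O(1/N+1/\ln\kappa)$. The two parts of Theorem \ref{T2}, with $r=2$, give a lower bound of the same order.

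Finally, keep $\lambda=\ln(\kappa/2)$ and use the weights
\begin{equation}\label{weights}
w_i=\frac1{(1+n_i)\Sigma},\qquad\Sigma=\sum_{i=1}^N\frac1{1+n_i}.
\end{equation}
They satisfy (\ref{K}) with $K=N\kappa$, and Lemma \ref{L3} gives $\|g\|^2\leq\pi/(\sqrt2\,\Sigma)$. To estimate $\Sigma$, put $\alpha_i=e^{\lambda(i-1)/N}$ and $R_i=\alpha_i+\sum_{j=1}^i\alpha_j$. Then $R_1=2$ and
\[
\ln\frac{R_{i+1}}{R_i}\leq\frac{R_{i+1}-R_i}{R_i}=\frac{2e^{\lambda/N}-1}{1+n_i}.
\]
Also $R_{N+1}\geq N(e^\lambda-1)/\lambda\geq Ne^\lambda/(1+\lambda)$. Summing over $i$ gives
\[
\Sigma\geq\frac{\ln(N\kappa)-\ln(4(1+\lambda))}{2e^{\lambda/N}-1}.
\]
If $N\to\infty$ and $\ln\kappa=o(N)$, the right side is $(1-o(1))\ln(N\kappa)$. Lemma \ref{L4} applies again, and the resulting bound matches Theorem \ref{T2}(b). We collect these conclusions in our main theorem.

\begin{theorem}\label{T3}
Fix a plant state with $0<\Var z_p<\infty$. Consider chains (\ref{ham}), (\ref{rule}) which start in a product of this state and an observer state. Each infimum below includes all observer states.

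(a) Given $\mu_1$ and $T$, minimize over $N$ and $\mu_2,\ldots,\mu_N$. As $\mu_1T\to\infty$,
\[
\inf\Err_T\sim\frac{\pi}{\sqrt2\,\ln(\mu_1T)} .
\]
This holds for the plain average, and also when the infimum includes all real weights.

(b) Given $N$ and $\kappa$, minimize over chains with $N$ elements and frequency ratio at most $\kappa$. For the plain average, as $\kappa\to\infty$ with $\ln\kappa=o(N)$,
\[
\inf\Err_\infty\sim\frac{\pi}{\sqrt2\,\ln\kappa}.
\]
For all $N\geq1$ and $\kappa\geq4$, this infimum lies between two positive multiples of $1/N+1/\ln\kappa$, with constants depending only on the plant state.

(c) Let the infimum in (b) also include all real weights with $w^T\one=1$. As $N\to\infty$ with $\kappa>2$ and $\ln\kappa=o(N)$,
\[
\inf\Err_\infty\sim\frac{\pi}{\sqrt2\,\ln(N\kappa)} .
\]

All three asymptotic values are attained by geometric chains (\ref{geo}) which start in their ground states.
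\end{theorem}

\begin{remark}
The leading constants in Theorems \ref{T1} and \ref{T2} are sharp for each fixed $\ell$. Indeed, attach $\ell$ identical copies of one of the above chains to the plant and average their estimates. This graph has maximum leaf number $\ell$. The term $\|g\|^2$ is divided by $\ell$, while the negligible term $\mathcal B_T$ is unchanged.
\end{remark}

We now show that $\ell$ is also the relevant parameter on each individual graph. Choose a spanning tree with $\ell$ leaves other than node $0$, and label them $1,\ldots,\ell$. Give the tree edge at leaf $i$ the strength $i$, the other tree edges the strength $A$, and all remaining edges the strength $1/A$. Here $A=C_0N^8$, where $C_0$ is a large absolute constant. The frequency ratio is at most $NA$. Let $w_i=1/\ell$ on the leaves and $w_i=0$ elsewhere. In what follows, implied constants are absolute and matrix errors are measured in operator norm.

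Let $D=\diag(1,\frac12,\ldots,\frac1\ell,0,\ldots,0)$. For a tree, the $(i,j)$ entry of the inverse grounded Laplacian is the sum of the reciprocal strengths of the edges common to the paths from $0$ to $i$ and to $j$. For our tree, this inverse is $D+O(N^2/A)$. The remaining edges add to the Laplacian a positive semidefinite matrix of norm $O(N/A)$, so $L^{-1}=D+O(N^2/A)$ as well. Since $M\leq I$ and $\omega_i=i+O(N/A)$ for $i\leq\ell$,
\[
M^{1/2}L^{-1}M^{1/2}=D^2+O(N^2/A).
\]
The matrix on the left has eigenvalues $\nu_k^{-2}$ and orthonormal eigenvectors $v_k=\nu_k^{1/2}M^{1/2}\psi_k$. Each nonzero eigenvalue of $D^2$ is simple and is at least $N^{-3}$ away from the rest of its spectrum. Put $\theta=N^5/A$, and let $e_k$ be the $k$th unit vector. Weyl's inequality and the Davis-Kahan bound \cite{DK} show that, after a choice of order and signs,
\[
\nu_k=k(1+O(\theta)),\quad\|v_k-e_k\|=O(\theta)\qquad(k\leq\ell).
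\]
For $k>\ell$, we have $\nu_k\geq1$, and each of the first $\ell$ entries of $v_k$ is $O(\theta)$ by orthogonality. Now
\[
g_k=\nu_k^{-1/2}w^TM^{-1/2}v_k,\qquad b_k=\nu_k^{1/2}v_k^TM^{1/2}\one .
\]
Thus $g_k=1/\ell+O(\sqrt N\theta)$ and $b_k=1+O(N\theta)$ for $k\leq\ell$, while $g_k=O(\sqrt N\theta)$ for $k>\ell$. Using (\ref{bN}) for the terms with $k>\ell$, we obtain, uniformly in $t$,
\begin{align*}
\|g\|&\leq\ell^{-1/2}+O(N\theta),\\
c(t)&=\frac1\ell\sum_{k=1}^\ell\cos2\nu_kt+O(N^{3/2}\theta).
\end{align*}
Since $\theta=N^{-3}/C_0$, a sufficiently large $C_0$ makes $\nu_1,\ldots,\nu_\ell$ distinct and gives $\|g\|^2\leq2/\ell$ and $\mathcal B_\infty\leq1/\ell$. Combining this with Theorem \ref{T2}(b) yields our last result.

\begin{theorem}\label{T4}
There is an absolute constant $C_0$ such that the following holds for every connected graph, every plant state and every $\kappa\geq C_0N^9$. The infimum of $\Err_\infty$ over couplings with frequency ratio at most $\kappa$, weights with $w^T\one=1$ and observer states satisfies
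\[
\frac{\pi}{\sqrt2\,\ell\,(3+\ln(N\kappa))}\leq\inf\Err_\infty\leq\frac{2+\langle z_p^2\rangle}{\ell}.
\]
\end{theorem}

\begin{remark}
The lower bounds apply in particular when the observer elements are prepared independently, for example each in its own vacuum. The constructions use the ground state of the coupled observer, which is in general entangled. We have not determined the optimal errors for independently prepared elements.
\end{remark}

\section{Illustrative Example}
We evaluate the bounds for the plain average on a chain. First consider the equal couplings suggested in \cite{P15}, for which the frequency ratio is at most two. Theorem \ref{T2}(a) with $r=10$ gives $\Err_\infty>0.36$ for every $N$ and every initial state. The two harmonic choices in \cite{P15} have $\omega_i$ proportional to $2i+1$ (apart from the last element) or to $N+1-i$. For both, (\ref{K}) holds with $K=O(\ln N)$, so the error cannot decay faster than a multiple of $1/\ln\ln N$.

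Now take $N=10^4$ and allow the frequencies to span twelve orders of magnitude, so that $\kappa=10^{12}$. Independent errors at the vacuum level would average to $10^{-4}$. Theorem \ref{T2}(a) with $r=60$ shows that every such chain has $\Err_\infty>0.063$. By (\ref{geonoise}), the geometric chain has noise term $\|g\|^2<0.083$. Taking $r=400$ shows that a long run error of $0.01$ requires $\kappa>10^{92}$, however many elements are used.

\section{Conclusions}
We have found the leading term of the least error of a spatial average in the direct coupled observer chain of \cite{P15}. For an independently prepared plant of positive variance, this error can be made arbitrarily small, but an error $\epsilon$ requires a horizon with $\ln(\mu_1T)\geq(1-o(1))\pi/(\sqrt2\,\epsilon)$. Time averaging reaches the same accuracy with a horizon of order $\epsilon^{-1/2}$. The obstruction is the impedance bound imposed by the frequency rule. Within that rule, the bound cannot be raised by adding elements to a chain, and it grows with the maximum leaf number when the network branches.

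\begin{thebibliography}{99}
\bibitem{BJMP} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Trans. Automat. Control}, vol.~57, no.~9, 2012.
\bibitem{MST} L.~Mazzarella, A.~Sarlette, and F.~Ticozzi, ``Consensus for quantum networks: From symmetry to gossip iterations,'' arXiv:1303.4077, 2013.
\bibitem{P15} I.~R. Petersen, ``Time averaged consensus in a direct coupled distributed coherent quantum observer,'' arXiv:1503.01457, 2015.
\bibitem{P14} I.~R. Petersen, ``A direct coupling coherent quantum observer,'' arXiv:1408.0399, 2014.
\bibitem{P15b} I.~R. Petersen, ``Time averaged consensus in a direct coupled coherent quantum observer network for a single qubit finite level quantum system,'' arXiv:1503.01179, 2015.
\bibitem{PH} I.~R. Petersen and E.~H. Huntington, ``Implementation of a distributed coherent quantum observer,'' arXiv:1702.06215, 2017.
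\bibitem{VP} I.~G. Vladimirov and I.~R. Petersen, ``Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action,'' arXiv:1809.00389, 2018.
\bibitem{PS} L.~Pitaevskii and S.~Stringari, ``Uncertainty principle, quantum fluctuations, and broken symmetries,'' \emph{J. Low Temp. Phys.}, vol.~85, 1991.
\bibitem{Leg} A.~J. Leggett, S.~Chakravarty, A.~T. Dorsey, M.~P.~A. Fisher, A.~Garg, and W.~Zwerger, ``Dynamics of the dissipative two-state system,'' \emph{Rev. Mod. Phys.}, vol.~59, 1987.
\bibitem{CW} H.~B. Callen and T.~A. Welton, ``Irreversibility and generalized noise,'' \emph{Phys. Rev.}, vol.~83, 1951.
\bibitem{FE} C.~J. Fewster and S.~P. Eveson, ``Bounds on negative energy densities in flat spacetime,'' \emph{Phys. Rev. D}, vol.~58, 084010, 1998.
\bibitem{Mar} P.~Marecki, ``Application of quantum inequalities to quantum optics,'' arXiv:quant-ph/0203027, 2002.
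\bibitem{JNP} M.~R. James, H.~I. Nurdin, and I.~R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Trans. Automat. Control}, vol.~53, no.~8, 2008.
\bibitem{DS} P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.
\bibitem{DK} C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, 1970.
\end{thebibliography}

\end{document}
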